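# Tree-size versus Rank for Approximate Lovász–Schrijver Derivations on Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitassi and Segerlind proved that a tree-like Lovász–Schrijver refutation of size $S$ in $n$ variables can be replaced by one of rank $O(\sqrt{n\log S})$. They also showed that this tradeoff fails for derivations of arbitrary inequalities, which seemed to exclude a generic passage from rank-based to size-based integrality gaps. An integrality gap, however, tolerates a factor of $1-\varepsilon$. We ask how much rank is needed to reproduce a small tree up to such a factor.

Our first result is that, for every packing problem, $O(\log^2 S/\varepsilon)$ rounds of $LS_+$ match all tree-like $LS_+$ derivations of size $S$ within a factor $1-\varepsilon$. The bound depends on neither the number of variables nor the coefficients.

Our second result is that this is optimal up to a factor $O(\log^2((\log S)/\varepsilon))$, for $\varepsilon\le 1/400$ and $S\ge\varepsilon^{-11}$.

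It follows that every $LS_+$ integrality gap of rank $r$ for a packing problem or for vertex cover survives tree-size $2^{\Omega(\sqrt{\varepsilon r})}$, up to a factor $1-O(\varepsilon)$. For example, every gap below $1.36$ for weighted vertex cover survives tree-size $2^{n^{\Omega(1)}}$.

## 1 Introduction

The matrix cuts of Lovász and Schrijver [15] give a uniform way of strengthening the linear relaxation of a zero-one program. The work they do can be measured in two ways. *Rank* counts rounds, in each of which every available cut is added. *Size* counts the cuts actually used to prove a bound. Most known integrality gaps concern rank. They leave open the possibility that a few well-chosen cuts of high rank do much better, and such cuts are what a deep branch-and-bound tree produces.

Pitassi and Segerlind [18] related the two measures for tree-like proofs: a refutation of size $S$ yields one of rank $O(\sqrt{n\log S})$. For derivations they gave a counterexample. The clique inequality has a polynomial-size tree-like derivation from the edge inequalities, but it needs linear rank in the linear system $LS$. They therefore proved their size-based gaps one problem at a time, including a gap of $7/6-\varepsilon$ for vertex cover.

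They left the semidefinite system $LS_+$ open, but an exact tradeoff fails there as well. Deriving $\sum X_i\ge1$ from $\sum X_i\ge 1/2$ takes $LS_+$ rank $n$ [4, 9], while a branch-and-bound tree of size $O(n)$ suffices. Cornuéjols and Dubey [5] give further examples, including packing problems, where small branch-and-bound trees beat many levels of the Sherali–Adams hierarchy.

Later work has gone in other directions. Atserias and Hakoniemi [1] proved an $O(\sqrt{n\log S})$ tradeoff for sum-of-squares refutations. Like that of [18], it gives nothing from a rank bound below $\sqrt n$. Sheshadri [21] proved exponential lower bounds for DAG-like $LS_+$ refutations of particular formulas. Lower bounds for extended formulations [12, 14] concern a single relaxation serving many objectives, whereas a derivation may depend on its objective. For packing problems, Chvátal–Gomory closures of fixed rank can be approximated by small relaxations [16, 7], but a small tree can have linear rank.

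To transfer an integrality gap, one does not need to reproduce the derived inequality exactly. This suggests a question that does not seem to have been considered. *How many rounds come within a factor $1-\varepsilon$ of everything that a tree of size $S$ can derive?*

### 1.1 Summary of results

We answer the question for packing systems, such as the usual relaxations of independent set, hypergraph matching and multidimensional knapsack.

Our first result (Theorem 3.1) is a tradeoff with no dependence on $n$. If $x$ survives $O(\log^2S/\varepsilon)$ rounds of $LS_+$, then $(1-\varepsilon)x$ satisfies every inequality that has a tree-like $LS_+$ derivation of size $S$. For fixed $\varepsilon$, one semidefinite program of quasi-polynomial size thus nearly matches the best polynomial-size tree, without having to find that tree.

The restrictions matter. The theorem is false for rounds of $LS$, since the point with all coordinates $1/(r+2)$ survives $r$ such rounds on a clique [15]. Its multiplicative analogue for general covering problems is also false, since the point with all coordinates $1/(2n-r)$ survives $r$ rounds of $LS_+$ on $\sum X_i\ge1/2$ [4].

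Our second result (Theorem 4.1) shows that the square of the logarithm is needed. For $k\ge 100L$ we construct a packing system on which a tree of size $k^{O(L)}$ beats $\Omega(Lk)$ rounds of $LS_+$ by a factor $1+L/3k$. For small constant $\varepsilon$, the answer to our question is therefore $(\log S)^{2-o(1)}$.

Our third contribution is the resulting generic conversion of rank-based gaps into size-based gaps (Section 5). For fixed $\varepsilon$ it gives superpolynomial size from any rank bound $\omega(\log^2 n)$. We apply it to vertex cover and independent set, including sparse random graphs. From linear rank it gives only size $2^{\Omega(\sqrt n)}$, so we also prove an additive tradeoff (Theorem 3.6). This gives size $2^{\Omega(n)}$ when the gap is a constant fraction of the total weight.

## 2 Matrix cuts and packing systems

### 2.1 Derivations

Let $I$ be a system of linear inequalities in $X_1,\dots,X_n$ that includes $0\le X_j\le1$, and let $P$ be its polytope. An affine form $\ell$ stands for the inequality $\ell\ge0$. A *literal* is $X_j$ (positive) or $1-X_j$ (negative). We write $\equiv$ for equality modulo the polynomials $X_j^2-X_j$.

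**Definition 2.1.** An $LS_+$ *cut* derives an affine form
$$\ell\equiv\sum_i\alpha_i\lambda_i\ell_i+\sum_m s_m^2 ,$$
where $\alpha_i\ge0$, each $\lambda_i$ is a literal or $1$, each $\ell_i$ belongs to $I$ or was derived earlier, and the $s_m$ are affine. An $LS$ cut has no squares. A derivation is *tree-like* if each derived inequality is used in at most one term of one cut. Its *size* is the number of cuts.

As in [18], each edge of the tree carries one multiplier, so multiplying an inequality by two literals counts as two uses. Our size is at most the bit size used there.

Branch-and-bound on variables, with linear programming bounds, is a special case. If such a tree proves $\ell\ge0$, attach to each node the form $\ell+C\sum(1-\lambda)$, summed over the literals assumed at that node. For large $C$, the forms at the leaves follow from $I$ by linear programming duality. Every other form is one cut away from its two children.

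### 2.2 Protection vectors

We write protection matrices as functionals. A *moment functional* for $x\in[0,1]^n$ is a linear functional $E$ on quadratic polynomials modulo $\equiv$, with $E[1]=1$ and $E[X]=x$. It is *positive* if $E[s^2]\ge0$ for all affine $s$. In that case $E[s^2]\ge s(x)^2$.

**Definition 2.2.** Let $K\subseteq[0,1]^n$ be convex. The functional $E$ *protects $x$ in $K$* if, for every literal $\lambda$, we have $E[\lambda X]=0$ when $\lambda(x)=0$, and
$$x^\lambda:=E[\lambda X]/\lambda(x)\in K$$
otherwise. The set of protected points is $N(K)$. The set of points protected by a positive functional is $N_+(K)$.

The points surviving $r$ rounds of $LS$ and $LS_+$ are $N^r(P)$ and $N_+^r(P)$, and $n$ rounds give the integer hull [15]. Both operators are monotone and produce convex subsets of $K$. We use four standard facts.

* **(F1)** The point $x$ is the average of $x^{X_j}$ and $x^{1-X_j}$ with weights $x_j$ and $1-x_j$. A term of weight zero is omitted.
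* **(F2)** We have $\lambda(x^\lambda)=1$, and $x^\lambda$ keeps every 0/1 coordinate of $x$.
* **(F3)** For affine $\ell$, the value $E[\lambda\ell]$ is $0$ if $\lambda(x)=0$ and $\lambda(x)\ell(x^\lambda)$ otherwise. If $\lambda(x)=1$, then $x^\lambda=x$.
* **(F4)** If overwriting some coordinates by fixed 0/1 values maps $K$ into itself, it does the same for $N(K)$ and $N_+(K)$. (Compose $E$ with the substitution.)

**Definition 2.3.** A set $K$ is *down-closed* if $0\le y\le x\in K$ implies $y\in K$. The system $I$ is a *packing system* if $P$ is nonempty and down-closed.

By (F4) and convexity, $N$ and $N_+$ preserve down-closed sets.

If $A$ is a set of coordinates on which $x$ equals $1$, let $x[\theta,A]$ be $x$ with all coordinates outside $A$ multiplied by $\theta$. In particular $x[\theta,\emptyset]=\theta x$.

## 3 Tree-size versus approximate rank

The argument of [18] eliminates long paths by fixing one popular literal at a time, and this is where the factor $\sqrt n$ arises. We instead treat only the path that leads into the large subtrees. Everything hanging off this path has at most half the size, so there are $\log S$ stages, as in the rank bound for decision trees of [6].

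The path may be very long, and we cannot afford to branch along it. In a packing system, however, setting variables to zero costs no rank. We use a few rounds to set to one a variable that comes early on the path, and then set all its predecessors to zero. Positivity ensures that little of the objective is lost.

**Theorem 3.1.** *Let $I$ be a packing system, let $S\ge1$ and $0<\varepsilon<1$, and put*
$$h=\lceil\log_2(S+1)\rceil,\qquad R=2h\lceil3h/\varepsilon\rceil\le 8h^2/\varepsilon .$$
*If $x\in N_+^R(P)$ and $x$ equals $1$ on $A$, then $x[1-\varepsilon,A]$ satisfies every inequality with a tree-like $LS_+$ derivation of size at most $S$. In particular, so does $(1-\varepsilon)x$.*

### 3.1 Deciding a list of literals

A point *decides* the list $\lambda_1,\dots,\lambda_m$ if all these literals equal $1$ there, or if the first one that does not equal $1$ equals $0$.

**Lemma 3.2.** *Let $h\ge1$. Suppose that every inequality of tree-size less than $2^{h-1}$ holds on the convex set $K$, and that $\ell$ has tree-size less than $2^h$. Then there is a list of literals such that $\ell(y)\ge0$ for every $y\in N_+(K)$ that decides the list.*

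*Proof.* Call an inequality of the derivation *heavy* if its subtree has at least $2^{h-1}$ cuts. The other inequalities hold on $K$, so if $\ell$ is not heavy, the empty list works. No cut has two heavy premises. Hence the heavy inequalities form a path $\ell=\ell_0,\ell_1,\dots,\ell_m$, where $\ell_t$ enters the cut for $\ell_{t-1}$ through a term $\alpha_t\lambda_t\ell_t$.

Let $E$ be positive and protect $y$ in $K$. It is nonnegative on all other terms of these cuts, so
$$\ell_m(y)\ge0,\qquad \ell_{t-1}(y)\ge\alpha_tE[\lambda_t\ell_t].$$
The last expression is $0$ if $\lambda_t(y)=0$, and is $\alpha_t\ell_t(y)$ if $\lambda_t(y)=1$. So the list of nonconstant $\lambda_t$ works. □

The next lemma is the heart of the argument. Using the square of the objective to find a variable that can be set to one without loss goes back to [15, Lemma 1.5]. It was applied to knapsack in [2]; see also [11]. Here we must also control where that variable lies in the list.

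**Lemma 3.3.** *Let $K$ be convex and down-closed, let $c\ge0$, and let $x\in N_+^k(K)$. For every list of distinct negative literals, some $y\in K$ decides the list, keeps the 0/1 coordinates of $x$, and has $c^Ty\ge\frac{k}{k+2}c^Tx$.*

*Proof.* For a point $z$, let $U(z)$ be the set of listed variables that precede the first listed variable with value $1$. If there is no such variable, $U(z)$ consists of all listed variables. Put
$$f(z)=c^Tz,\qquad w(z)=\sum_{j\notin U(z)}c_jz_j .$$
Setting $U(z)$ to zero gives a point of value $w(z)$ that decides the list and keeps the 0/1 coordinates of $z$. It therefore suffices to reach a point with large $w$ by passing to protection vectors $k$ times. We may assume $f(x)>0$.

Start at $x$. Given the current point $z$ and its positive functional $E$, choose $j$ with probability $c_jz_j/f(z)$ and move to $z'=z^{X_j}$. Note that $f(z')\ge c_j>0$. Write $U=U(z)$, $F=c^TX$ and $W=\sum_{j\notin U}c_jX_j$. Then
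$$f(z)\,\mathbb E f(z')=E[F^2]\ge f(z)^2. \tag{1}$$

By (F2), $U(z')\subseteq U$. If $j\in U$, then $U(z')$ also omits $j$ and all later variables of the list. Ordering $U$ as in the list, we get
$$
\begin{aligned}
f(z)\,\mathbb E w(z')&\ge E[FW]+\sum_{j\le i\text{ in }U}c_ic_jE[X_iX_j]\\
&\ge E\big[FW+\tfrac12(F-W)^2\big]\\
&=\tfrac12E[F^2+W^2]\ \ge\ \tfrac12\big(f(z)^2+w(z)^2\big).
\end{aligned}\tag{2}
$$

Let $f_t$ and $w_t$ be the expected values of $f$ and $w$ after $t$ steps. By (1), $f_t\ge f_0$. By (2) and Cauchy–Schwarz, $w_{t+1}\ge\frac12(f_t+w_t^2/f_t)$.

We claim that $w_t\ge\frac{t}{t+2}f_0$, which is clear for $t=0$. The function $u\mapsto u+a^2/u$ is increasing for $u\ge a\ge0$. So the claim for $t$ gives
$$w_{t+1}\ge\frac{f_0}{2}\Big(1+\frac{t^2}{(t+2)^2}\Big)\ge\frac{t+1}{t+3}f_0 .$$
Some outcome after $k$ steps therefore has $w\ge\frac k{k+2}f_0$, and it lies in $K$. □

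**Lemma 3.4.** *Let $K$ be convex and down-closed, let $c\ge0$ and $k\ge1$, and let $x\in N_+^{2k-1}(K)$. For every list of literals, some $y\in K$ decides the list, keeps the 0/1 coordinates of $x$, and has $c^Ty\ge\frac{k-1}{k+2}c^Tx$.*

*Proof.* First simplify the list. Delete repetitions and literals equal to $1$ at $x$. If a literal equals $0$ at $x$, or is the complement of an earlier literal, delete it and everything after it. A point that keeps the 0/1 coordinates of $x$ and decides the new list also decides the old one. The remaining literals are on distinct fractional coordinates.

If at least $k$ of them are positive, choose among the first $k$ positive literals an $X_j$ minimizing $c_jx_j$. Set $x_j$ to zero and simplify again. This loses at most a $1/k$ fraction of the objective.

At most $k-1$ positive literals now remain. By (F1), we can make their variables integral one at a time, spending one round on each and never decreasing the objective. The resulting point lies in $N_+^k(K)$. A last simplification leaves only negative literals, and Lemma 3.3 applies. The total factor is $(1-\frac1k)\frac k{k+2}=\frac{k-1}{k+2}$. □

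### 3.2 The tradeoff

To compose the stages, we need the loss at one stage to commute with later rounds. Plain scaling is unsuitable, because protection vectors must have coordinates equal to $1$. For convex down-closed $K$ and $0<\theta\le1$, we therefore put
$$T_\theta(K)=\operatorname{conv}\{x[\theta,A]: x\in K,\ x=1\text{ on }A\}\subseteq K .$$
Setting a coordinate of a generator to zero gives another generator, so $T_\theta(K)$ is down-closed.

**Lemma 3.5.** (Proof in Appendix A) $T_\theta(N_+(K))\subseteq N_+(T_\theta(K))$.

*Proof of Theorem 3.1.* Let $k=\lceil3h/\varepsilon\rceil$ and $\theta=\frac{k-1}{k+2}$. Define $K_0=P$ and $K_i=T_\theta(N_+^{2k}(K_{i-1}))$. We show by induction that every inequality of tree-size less than $2^i$ holds on $K_i$. For $i=0$ these are the inequalities of $I$.

Let $a^TX\le b$ have tree-size less than $2^i$, and take the list given by Lemma 3.2 for $K_{i-1}$. Consider a generator $x[\theta,A]$ of $K_i$. Let $Z=\{j\notin A:a_j<0\}$, and let $c\ge0$ be $a$ with its coordinates in $A\cup Z$ replaced by zero.

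Set the coordinates of $x$ in $Z$ to zero and apply Lemma 3.4 with $K=N_+(K_{i-1})$. We obtain $y\in N_+(K_{i-1})$ that decides the list, equals $1$ on $A$ and $0$ on $Z$, and has $c^Ty\ge\theta c^Tx$. Hence
$$a^Tx[\theta,A]\le\sum_{j\in A}a_j+\theta c^Tx\le a^Ty\le b ,$$
which completes the induction.

Repeated use of Lemma 3.5 gives $T_\theta^h(N_+^{2kh}(P))\subseteq K_h$. Thus $x[\theta^h,A]\in K_h$ for $x\in N_+^R(P)$. Finally, $\theta^h\ge1-\frac{3h}{k+2}\ge1-\varepsilon$, the set $K_h$ is down-closed, and $S<2^h$. □

### 3.3 An additive tradeoff

If the error is measured against the total weight, the greedy restriction method of [3, 18] can be adapted to derivations, even without squares.

**Theorem 3.6.** (Proof in Appendix A) *Let $I$ be a packing system, let $c\ge0$ and $0<\eta<1$, and suppose that $c^TX\le b$ has a tree-like $LS$ derivation of size at most $S$, where $S\ge2$. Then $c^Tx\le b+2\eta\|c\|_1$ on $N^R(P)$ whenever $R\ge5\sqrt{n\ln S}/\eta+2$. The same holds for $LS_+$ and $N_+$.*

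## 4 The tradeoff is nearly tight

**Theorem 4.1.** *For all integers $L\ge1$ and $k\ge100L$, there are a packing system and a linear form $F$ with nonnegative coefficients such that:*

1. *$F\le1$ has a tree-like $LS$ derivation of size at most $k^{11L}$;*
2. *some $x\in N_+^{\lfloor Lk/50\rfloor}(P)$ has $F(x)\ge1+L/3k$.*

**Corollary 4.2.** *For $\varepsilon\le1/400$ and $S\ge\varepsilon^{-11}$, any value of $R$ for which Theorem 3.1 holds for all packing systems satisfies*
$$R=\Omega\left(\frac{\log^2S}{\varepsilon\log^2((\log S)/\varepsilon)}\right).$$

*Proof.* Take the largest $L$ with $(L/\varepsilon)^{11L}\le S$, so that $L=\Omega(\log S/\log((\log S)/\varepsilon))$. Put $k=\lfloor L/4\varepsilon\rfloor$. Then $(1-\varepsilon)(1+L/3k)>1$ and $\lfloor Lk/50\rfloor=\Omega(L^2/\varepsilon)$. □

The construction has $L$ levels. At each level the variables form a grid whose columns obey a bound. If a *switch* is set, the objective gains a little and the rows obey a slightly smaller bound. A tree simply tries the switches in turn. A fractional point can hedge between the two cases and gain about $1/k$ per level. Exposing this takes about $k$ rounds, and we arrange that different levels need different rounds.

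**The variables.** Put $\delta=1/k$, $M=k^3$, $q=k^7$ and $\mu=k^{-4L}$. A *node* is a string $g\in[q]^d$ with $d\le L$. It is *inner* if $d<L$ and a *leaf* otherwise. Each inner node has $M$ switch variables, whose sum is denoted $\Sigma_g$. There is also a *cell* variable $X_v$ for each
$$v=\big((v_1^0,v_1^1),\dots,(v_L^0,v_L^1)\big)\in([q]^2)^L .$$

For $g\in[q]^d$ and $\sigma\in\{0,1\}^d$, define
$$B(g,\sigma)=\{v: v_e^{\sigma_e}=g_e\text{ for all }e\le d\},$$
$$F_{g,\sigma}=\frac1\mu\operatorname*{avg}_{v\in B(g,\sigma)}X_v+2\delta\sum_{e=d}^{L-1}\ \operatorname*{avg}_{g'\in[q]^e\text{ extending }g}\Sigma_{g'} .$$
For inner $g$, the block $B(g,\sigma)$ splits into $q$ equal columns $B(gi,\sigma0)$, and also into $q$ equal rows $B(gi,\sigma1)$. Hence
$$F_{g,\sigma}=2\delta\Sigma_g+\operatorname*{avg}_{i\in[q]}F_{gi,\sigma\beta}\qquad(\beta=0,1).\tag{3}$$

**The inequalities.** A *key* for $(g,\sigma)$ is a set $A$ consisting of one switch of the node $g_1\cdots g_{e-1}$ for each $e$ with $\sigma_e=1$. Put
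$$\ell_{g,\sigma,A}=1-2\delta|A|-F_{g,\sigma}+\sum_{a\in A}(1-X_a).$$
The system consists of $0\le X\le1$, the inequalities $\Sigma_g\le1$, and $\ell_{g,\sigma,A}\ge0$ for all leaves $g$, all $\sigma$ and all keys $A$. It is a packing system. The objective $F$ is $F_{g,\sigma}$ for the empty strings $g$ and $\sigma$.

*Proof of Theorem 4.1(1).* We derive all the forms $\ell=\ell_{g,\sigma,A}$ by downward induction on the length of $g$. Let $a_1,\dots,a_M$ be the switches of $g$, and put $H_m=\ell+2\delta\sum_{t\le m}X_{a_t}$. By (3),
$$H_M=\operatorname*{avg}_i\ell_{gi,\sigma0,A},$$
and the form
$$G_m=\operatorname*{avg}_i\ell_{gi,\sigma1,A\cup\{a_m\}}+2\delta(1-\Sigma_g)+2\delta\sum_{t<m}X_{a_t}$$
equals $H_{m-1}+1-X_{a_m}$. Therefore
$$H_{m-1}\equiv(1-X_{a_m})H_m+X_{a_m}G_m .$$
Expanding $H_M$ and the $G_m$ into their terms, we obtain $H_0=\ell$ by $M$ cuts from $(M+1)q$ inequalities of the next level, each used once. The total size is at most $((M+1)q)^L\le k^{11L}$. □

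Each of these cuts lifts on a single variable, so the derivation lies in the weakest system $LS_0$ of [18]. Its bit size is also $k^{O(L)}$. Part (2) is proved in Appendix B.

## 5 Tree-size integrality gaps

A *tightening of tree-size $S$* adds to $I$ any collection of inequalities, each having a tree-like $LS_+$ derivation of size at most $S$. Since $h\le\log_2S+1$ in Theorem 3.1, we obtain the generic conversion at once.

**Corollary 5.1.** *If $I$ is a packing system and $x\in N_+^r(P)$, then $(1-\varepsilon)x$ survives every tightening of tree-size at most $2^{\sqrt{\varepsilon r/8}-1}$.*

Vertex cover becomes a packing problem when its variables are complemented. Half-integrality lets us keep the error multiplicative.

**Corollary 5.2.** (Proof in Appendix C) *Let $G$ have vertex weights $c\ge0$, and let $x$ survive $r$ rounds of $LS_+$ on the vertex cover relaxation of $G$. Then some point of cost at most $(1+2\varepsilon)c^Tx$ survives every tightening of tree-size at most $2^{\sqrt{\varepsilon r/8}-1}$.*

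We apply these to the following published rank bounds.

* Tulsiani [22] proves a Lasserre gap of $1.36$ for vertex cover after $n^{\Omega(1)}$ levels. For independent set he proves a gap of $n/2^{O(\sqrt{\log n\log\log n})}$ after $2^{\Omega(\sqrt{\log n\log\log n})}$ levels.
* Jones et al. [10, Theorem 1.4] consider $G(n,d/n)$ with $\log^2n\le d\le\sqrt n$. With high probability there is a degree-$D$ pseudoexpectation for independent set with value at least $(1-o(1))n/(D^{c_0}\sqrt d\log n)$, where $c_0$ is an absolute constant.

For these problems a solution of level $t$, or degree $2t$, survives $t-1$ rounds of $LS_+$ [13]. The two corollaries, with constant $\varepsilon$, now give the following.

**Theorem 5.3.**

1. *For every $\gamma<1.36$ there is a family of vertex-weighted graphs on which every tightening of the vertex cover relaxation with integrality gap at most $\gamma$ has tree-size $2^{n^{\Omega(1)}}$.*
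2. *There is a family of graphs on which an independent set gap of $n/2^{O(\sqrt{\log n\log\log n})}$ survives tree-size $\exp\big(2^{\Omega(\sqrt{\log n\log\log n})}\big)$.*
3. *Fix $0<\gamma<1/4$. With high probability over $G(n,n^{-1/2})$, every tree-like $LS_+$ derivation of $\sum_vX_v\le n^{3/4-\gamma}$ from the edge inequalities has size $2^{n^{\Omega(\gamma)}}$.*

For (3), take $D=\lfloor n^{\gamma/2c_0}\rfloor$. The independence number of this graph is only $O(\sqrt n\log n)$.

Theorem 3.6 applies in the same way, after complementation, to the linear-rank vertex cover gaps of [19, 20], whose optima are $\Omega(n)$. It recovers the $7/6-\varepsilon$ gap of [18] for tree-like $LS_+$ and gives a gap of $2-\varepsilon$ for tree-like $LS$, both at size $2^{\Omega(n)}$.

## 6 Beyond trees

Theorem 3.1 uses tree-likeness only in Lemma 3.2. We do not know whether, on packing systems, polylogarithmically many rounds of $LS_+$ approximate every polynomial-size DAG-like derivation. It also remains to close the factor $\log^2((\log S)/\varepsilon)$ between Theorem 3.1 and Corollary 4.2.

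## References

[1] A. Atserias and T. Hakoniemi. Size-degree trade-offs for sums-of-squares and Positivstellensatz proofs. In *CCC*, 2019.

[2] E. Chlamtáč, Z. Friggstad, and K. Georgiou. Lift-and-project methods for set cover and knapsack. In *WADS*, 2013.

[3] M. Clegg, J. Edmonds, and R. Impagliazzo. Using the Gröbner basis algorithm to find proofs of unsatisfiability. In *STOC*, 1996.

[4] W. Cook and S. Dash. On the matrix-cut rank of polyhedra. *Math. Oper. Res.*, 26, 2001.

[5] G. Cornuéjols and Y. Dubey. Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv:2311.00185, 2023.

[6] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. Comput.*, 82, 1989.

[7] F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

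[8] U. Feige and R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Comput.*, 32, 2003.

[9] M. Goemans and L. Tunçel. When does the positive semidefiniteness constraint help in lifting procedures? *Math. Oper. Res.*, 26, 2001.

[10] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, and J. Xu. Sum-of-squares lower bounds for sparse independent set. In *FOCS*, 2021. arXiv:2111.09250.

[11] A. Karlin, C. Mathieu, and C. T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. In *IPCO*, 2011.

[12] P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[13] M. Laurent. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. *Math. Oper. Res.*, 28, 2003.

[14] J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

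[15] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1, 1991.

[16] M. Mastrolilli. High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy and Chvátal–Gomory cuts. arXiv:1709.07966, 2017.

[17] G. Nemhauser and L. Trotter. Vertex packings: structural properties and algorithms. *Math. Programming*, 8, 1975.

[18] T. Pitassi and N. Segerlind. Exponential lower bounds and integrality gaps for tree-like Lovász–Schrijver procedures. Manuscript, 2008; *SIAM J. Comput.*, 41, 2012.

[19] G. Schoenebeck, L. Trevisan, and M. Tulsiani. A linear round lower bound for Lovász–Schrijver SDP relaxations of vertex cover. In *CCC*, 2007.

[20] G. Schoenebeck, L. Trevisan, and M. Tulsiani. Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut. In *STOC*, 2007.

[21] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.

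[22] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

## A Proofs from Section 3

*Proof of Lemma 3.5.* By convexity it suffices to protect a generator $y=x[\theta,A]$, where a positive $E$ protects $x$ in $K$. Let $\xi_j=1$ on $A$, and let the other $\xi_j$ be independent 0/1 variables of mean $\theta$. Then
$$E'[p]=\mathbb E_\xi\,E[p(\xi_1X_1,\dots,\xi_nX_n)]\tag{4}$$
is a positive moment functional for $y$. For literals with $\lambda(y)=0$, Cauchy–Schwarz gives $E'[\lambda X]=0$. For $j\in A$ we have $y^{X_j}=y\in T_\theta(K)$. For $j\notin A$ with $x_j>0$,
$$y^{X_j}=x^{X_j}[\theta,A\cup\{j\}],\tag{5}$$
which lies in $T_\theta(K)$.

Finally, let $j\notin A$ and $y_j<1$. Since $1-\theta X_j=(1-X_j)+(1-\theta)X_j$, the vector $y^{1-X_j}$ is obtained from a convex combination of $x^{1-X_j}[\theta,A]$ and $x^{X_j}[\theta,A]$ by setting coordinate $j$ to zero. So it too lies in $T_\theta(K)$. □

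*Proof of Theorem 3.6.* We write the proof for $N$. For $N_+$, the squares contribute nonnegative terms and nothing else changes. Let $d=\lceil\sqrt{n\ln S}/\eta\rceil$. We may assume $d\le n$, since $n$ rounds give the integer hull.

For each cut, consider the path to it from the root. Given a partial assignment $\rho$, call this path *long* if $\rho$ falsifies none of its literals and leaves at least $d$ distinct ones unassigned.

Suppose no path is long. Then every point of $N^d(P)$ that agrees with $\rho$ satisfies the final inequality. This is the variable rank argument of [18], which runs as follows. Suppose the path to a cut has $e$ distinct unassigned literals. We show, from the leaves up, that its inequality holds at every $z\in N^{d-e}(P)$ that agrees with $\rho$ and makes the whole path true. Here $e<d$, so $z$ is protected in $N^{d-e-1}(P)$. By (F3), each term $\lambda\ell'$ of the cut evaluates to $0$, $\ell'(z)$ or $\lambda(z)\ell'(z^\lambda)$. The last case arises only for a new unassigned literal. Each value is nonnegative, either by induction or because $\ell'\in I$.

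Now start with $x\in N^R(P)$ and the empty $\rho$. While there are long paths, choose an unassigned literal $\lambda$, on a variable $X_j$, that occurs in at least a $d/2n$ fraction of them. To *branch* means to move to $x^{X_j}$ with probability $x_j$, and to $x^{1-X_j}$ otherwise.

* If $\lambda=1-X_j$ and $x_j<\eta$, set $x_j$ to zero.
* If $\lambda=1-X_j$ and $x_j\ge\eta$, branch.
* If $\lambda=X_j$, set $x_j$ to zero with probability $\eta$, and otherwise branch.

Then add the value of $x_j$ to $\rho$. Call steps of the last two kinds *paid*. Only paid steps use a round, and each falsifies $\lambda$ with probability at least $\eta$.

A falsification multiplies the number of long paths by at most $1-d/2n$. So there are at most $(2n/d)\ln S+1\le B:=(4n/d)\ln S$ falsifications, and the expected number of paid steps is at most $B/\eta$. Stop after at most $t=\lceil B/\eta^2\rceil$ paid steps. By Markov's inequality, long paths remain with probability at most $\eta$. The final point lies in $N^d(P)$, because $t+d\le R$.

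Each variable is treated at most once, at an expected loss of at most $\eta c_j$. Also $b\ge0$, since $0\in P$. Hence the expected final objective is at least $c^Tx-\eta\|c\|_1$ and at most $b+\eta\|c\|_1$. □

## B Proofs from Section 4

We prove Theorem 4.1(2). Put $R=\lfloor Lk/50\rfloor$. We first describe how the point responds when variables are set to one. Setting a variable to zero is then handled by a small rescaling, as in [8].

For every node $g$, let
$$U_g=\bigcup_\sigma B(g,\sigma)=\{v: g_e\in\{v_e^0,v_e^1\}\text{ for all }e\le|g|\}.$$

**States.** A state consists of a set of *picked* variables, a number $p_g$ for each inner node, and a number $z_v$ for each unpicked cell. A node is *on* if one of its switches is picked. The state defines a point $x$ as follows.

* Picked variables equal $1$.
* The other switches of a node that is on equal $0$.
* The switches of any other node $g$ equal $p_g/M$.
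* An unpicked cell $v$ equals $\mu z_v$.

Initially nothing is picked, $p_g=1/2$, and $z_v=z_0:=1-\delta L/2$.

An unpicked cell $v$ is *open for* an inner node $g$ of length $d$ if $v\in U_g$, $z_v\ge3/4$, and no picked cell lies in $U_{gi}$ for $i=v^0_{d+1}$.

Any variable with fractional value may be picked. Picking a switch of $g$ raises $p_g$ to $1$. Picking a cell $j$ lowers $p_g$ by $4\delta p_g(1-p_g)/z_j$ for every $g$ for which $j$ is open. In both cases each remaining $z_v$ changes by
$$-4\delta\sum_{g\,:\,v\text{ open for }g}\Delta p_g ,$$
where $\Delta p_g$ is the change in $p_g$. Openness is evaluated just before the pick.

**Basic bounds.** A value $z_v$ decreases only when a switch is picked. It then falls by at most $4\delta$, from a value of at least $3/4$. Hence $z_v\ge1/2$ always.

Picking a cell therefore lowers $p_g$ by at most $\min(2\delta,8\delta p_g)$. So $0<p_g\le1/2$ until $g$ is on, after which $p_g=1$. Such a pick contributes at most $8\delta^2$ to $z_v$ through any one node.

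A cell that stops being open for $g$ never reopens. The changes thus telescope, and we can write
$$z_v=z_0+\sum_{g\,:\,v\in U_g}\gamma_g(v),\qquad|\gamma_g(v)|\le2\delta ,$$
where $\gamma_g(v)$ is the total contribution of the inner node $g$. If $v$ is still open for $g$, then $\gamma_g(v)=4\delta(1/2-p_g)$.

A cell lies in $U_g$ for fewer than $2^L$ inner nodes, so $z_v\le2^L$. Since $2^L\mu\le1/M$, every unpicked variable lies in $[0,1/M]$.

**Lemma B.1.** *The point $x$ of every reachable state has a positive moment functional for which $x^{X_j}$ is the point obtained by picking $j$, for every fractional $j$.*

*Proof.* Let $u_g$ equal $1/M$ on the switches of $g$, $-4\delta\mu$ on the cells open for $g$, and $0$ elsewhere. Put
$$E[XX^T]=xx^T+\sum_gp_g(1-p_g)u_gu_g^T+D,$$
where $D$ is block diagonal. On the switches of a node $g$ that is not on, its block is
$$\frac{p_g}{M}\Big(\mathrm{Id}-\frac1M\mathbf 1\mathbf 1^T\Big)\succeq0.$$
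At an unpicked cell $v$, its diagonal entry is
$$x_v-x_v^2-\sum_gp_g(1-p_g)u_g(v)^2\ge\mu/4-2^L\cdot4\delta^2\mu^2\ge0 .$$
All other entries are zero. Thus $E[X_j^2]=x_j$ for all $j$, and $E$ is positive. Dividing column $j$ by $x_j$ gives exactly the update rules. □

**Lemma B.2.** *After at most $R$ picks, $x\in P$.*

*Proof.* The inequalities $\Sigma_g\le1$ are clear. Fix a leaf $g$ and a string $\sigma$, and let $B=B(g,\sigma)$, so that $|B|=q^L$. Write $g^d$ for the prefix of $g$ of length $d$. Among the $d<L$ with $\sigma_{d+1}=1$, let $J$ contain those for which $g^d$ is on, and let $J'$ contain the rest. We show that
$$F_{g,\sigma}(x)\le1-2\delta|J|+2\delta|J'|.\tag{6}$$
This suffices, because for any key $A$ it gives $\ell_{g,\sigma,A}(x)\ge|J'|(1-1/M-4\delta)\ge0$.

Consider an unpicked $v\in B$ with $z_v\ge3/4$. Its contributions are of four kinds.

*(i) The nodes $g^d$ with $d\in J$.* The contribution is $-2\delta$ unless a picked cell lies in $U_{g^di}$ for $i=v^0_{d+1}$. Each picked cell excludes at most two values of $i$, and $v^0_{d+1}$ is uniformly distributed over $B$. So the exceptions form at most a $2R/q$ fraction of $B$, and on them the contribution is larger by at most $4\delta$.

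*(ii) The nodes $g^d$ with $d\in J'$.* Each contributes at most $2\delta$.

*(iii) The nodes $g^d$ with $\sigma_{d+1}=0$.* Here $v^0_{d+1}=g_{d+1}$, so $v$ stops being open for $g^d$ once a cell of $U_{g^{d+1}}$ is picked. A pick that increases $\gamma_{g^d}(v)$ is therefore either the first pick in $U_{g^{d+1}}$ or a pick in $U_{g^d}\setminus U_{g^{d+1}}$. The latter sets are disjoint for different $d$. So these nodes together contribute at most
$$8\delta^2(R+L)\le\delta L/4 .$$

*(iv) Inner nodes $g'$ that are not prefixes of $g$.* Such a node contributes at most $8\delta^2$ for each picked cell in $U_{g'}$, and only if $v\in U_{g'}$. If $g'$ disagrees with $g$ in $s\ge1$ positions, then $U_{g'}$ contains a $q^{-s}$ fraction of $B$. A picked cell lies in $U_{g'}$ for at most $\binom Ls2^s$ such nodes of each length. Averaged over $B$, these contributions are at most
$$8\delta^2RL\big((1+2/q)^L-1\big)\le32\delta^2RL^2/q .$$

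Altogether $z_v\le Z+e(v)$, where
$$Z=1-\delta L/4-2\delta|J|+2\delta|J'|$$
and $e\ge0$ has average at most $(8\delta LR+32\delta^2RL^2)/q$ over $B$. Since $Z\ge3/4$, the same bound holds for unpicked cells with $z_v<3/4$. Picked cells add at most $R/(\mu q^L)$ to $F_{g,\sigma}(x)$. Finally,
$$\frac{8\delta LR+32\delta^2RL^2}{k^7}+\frac{R}{k^{3L}}\le\frac{\delta L}4 ,$$
which proves (6). □

*Proof of Theorem 4.1(2).* Put $\theta_r=(1-1/M)^r$. We show by induction on $r\le R$ that if $x$ is reached by picking a set $A$ of at most $R-r$ variables, then
$$y=x[\theta_r,A]\in N_+^r(P).$$
The case $r=0$ is Lemma B.2.

For $r\ge1$, apply (4) with $\theta=\theta_r$ to the functional of Lemma B.1. This gives a positive moment functional $E'$ for $y$. By (5), the induction hypothesis and down-closure, $y^{X_j}\in N_+^{r-1}(P)$ for fractional $j$. The same holds for $j\in A$, where $y^{X_j}=y$.

These vectors lie in the cube, so $0\le E'[X_iX_j]\le y_i$ for all $i,j$. For $j\notin A$ we have $y_j\le1/M$. Hence $y^{1-X_j}$ equals $1$ on $A$, and its other coordinates lie between $0$ and $y_i/(1-1/M)$. It is thus dominated by $x[\theta_{r-1},A]\in N_+^{r-1}(P)$. This completes the induction.

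The initial point has $F(x)=z_0+\delta L=1+\delta L/2$. Therefore $\theta_Rx\in N_+^R(P)$, and
$$F(\theta_Rx)\ge(1-R/M)(1+\delta L/2)\ge1+\delta L/3 .\qquad\square$$

## C Proofs from Section 5

*Proof of Corollary 5.2.* Let $Q$ be the vertex cover relaxation. It has a half-integral optimum $x^*$ [17]. Let $V_0,V_{1/2},V_1$ be the level sets of $x^*$, and let $x'$ agree with $x$ on $V_{1/2}$ and with $x^*$ elsewhere. All neighbours of $V_0$ lie in $V_1$, so this overwriting maps $Q$ into itself. By (F4), $x'\in N_+^r(Q)$.

The point $x^*+(x-x')/2$ equals $1/2$ on $V_{1/2}$ and $(x^*+x)/2$ elsewhere. In particular it is at least $1/2$ on $V_1$, so it lies in $Q$. Optimality of $x^*$ now gives $c^Tx'\le c^Tx$.

Complementing all variables preserves derivations and rounds, and turns $Q$ into a down-closed polytope. Apply Theorem 3.1 to $\mathbf 1-x'$ with $A=V_0$, and complement back. The resulting point survives every tightening of the stated size. Its cost is
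$$c^Tx'+\varepsilon\sum_{v\in V_{1/2}}c_v(1-x_v)\le c^Tx+2\varepsilon\,c^Tx^*\le(1+2\varepsilon)c^Tx .\qquad\square$$
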